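# Identifying lifted cover facets of the knapsack polytope in $O(n\log n)$ time for moderate coefficients or unclustered weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Escudero, Garín and Pérez proposed an $O(n\log n)$ rule that uses maximal cliques to lift strong minimal covers to facets of the knapsack polytope. Their inequalities are valid, but we show that they need not be facets. We present a deterministic procedure that strengthens any of them to a facet, for every minimal cover, and that also recognizes the facets with integer coefficients lifted from the cover. Its complexity is $O(n\log n+\min\{\rho^2,\Delta^2\log^5 2\Delta\})$, where $\Delta$ is the largest value that an order-dependent lifting coefficient can take and $\rho$ measures how clustered the weights of the cover are. This is $O(n\log n)$ if $\Delta\le\sqrt n/\log^2n$ or $\rho\le\sqrt{n\log n}$. For independent, sufficiently dispersed random weights, the second condition holds for all covers at once with high probability. The worst case remains quadratic.

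*Keywords:* Knapsack polytope; Lifted cover inequalities; Facets; Proximity; Smoothed analysis

## 1. Introduction and preliminaries

Let $N=\{1,\dots,n\}$ and let $a_0\ge a_1\ge\dots\ge a_n$ be positive integers. The knapsack polytope $P$ is the convex hull of the 0–1 solutions of

$$\sum_{j\in N}a_jx_j\le a_0. \tag{1}$$

We call $a_j$ the *weight* of $j$ and write $a(M)=\sum_{j\in M}a_j$, and similarly for other vectors. Logarithms are binary. Complexity is measured in arithmetic operations and comparisons.

A *minimal cover* is an inclusion-minimal set $S\subseteq N$ with $a(S)>a_0$. A *clique* is a set $C\subseteq N$ such that $a_i+a_j>a_0$ for all distinct $i,j\in C$. Fix a minimal cover $S$ and put $s=|S|$. A *lifted cover inequality* (LCI) has the form

$$\sum_{j\in S}x_j+\sum_{j\in N-S}\beta_jx_j\le s-1. \tag{2}$$

Let $\sigma_1\ge\dots\ge\sigma_s$ be the weights in $S$, and put $\sigma_h=0$ for $h>s$. Define

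$$\mu(h)=\sigma_1+\dots+\sigma_h,\qquad \lambda=\mu(s)-a_0.$$

Then $\mu$ is concave and $0<\lambda\le\sigma_s$. For $j\in N-S$, define $\pi_j$ by $\mu(\pi_j)\le a_j<\mu(\pi_j+1)$. Call $p_j=\pi_j+1$ the *value* of $j$, and let

$$J=\{j\in N-S: a_j>\mu(p_j)-\lambda\}.$$

Merging the sorted lists gives these data in $O(n)$ time. Each $U\subseteq J$ determines the inequality

$$\mathrm{LCI}(U):\qquad \sum_{j\in S}x_j+\sum_{j\in N-S}\pi_jx_j+\sum_{j\in U}x_j\le s-1.$$

For $M\subseteq J$ and an integer $t\ge0$, put

$$v(M,t)=\mu(p(M)+t)-a(M)-\lambda,\qquad v(M)=v(M,0).$$

Thus $v(M\cup Y)=v(M,p(Y))-a(Y)$ when $M$ and $Y$ are disjoint. We call $M$ a *conflict* if $v(M)\ge0$. A subset of $J$ is *independent* if it contains no conflict, and *dependent* otherwise. The following description is classical.

**Proposition 1.1.** *$\mathrm{LCI}(U)$ is valid for $P$ if and only if $U$ is independent. The facets (2) with integer coefficients are exactly the inequalities $\mathrm{LCI}(U)$ with $U$ maximal independent. They are the sequentially lifted facets obtained from $S$.*

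**Proof.** See [4,5,16], and [12, Theorem 2] for this formulation. □

If $J=\emptyset$ the facet is unique and explicit, so we assume $J\ne\emptyset$.

Zemel [20] showed that one of these facets can be computed, and a given one recognized, in $O(ns)$ time. This is the best bound that we know in the literature for either task. It is quadratic for large covers, however small the lifting coefficients are. Sequence-independent lifting [11,15] is faster but does not always give a facet. Prasad et al. [18] give sufficient conditions under which it does.

Escudero, Garín and Pérez [10] consider strong minimal covers, a subclass that includes every minimal cover formed by the smallest weights. Their main result [10, Theorem 3.2] asserts that $\mathrm{LCI}(J\cap C)$ is a facet for each maximal clique $C$ meeting $J$, and they infer an $O(n\log n)$ bound. The assertion fails in general, as Examples 3.1 and 3.2 show.

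In this note we obtain true facets, for every minimal cover and every clique, and recover the $O(n\log n)$ bound under broad conditions. We use three parameters:

$$\Delta=\max_{j\in J}p_j,\qquad \rho=\max\{t\ge0: 2\mu(t)-\mu(2t)<\lambda\},\qquad D=|\{p_j: j\in J,\ p_j\le\rho\}|.$$

Note that $D\le\min\{\rho,\Delta\}$. Theorem 3.3 shows that a facet dominating $\mathrm{LCI}(J\cap C)$ can be computed, and any integer facet (2) recognized, in time

$$O\big(n\log n+\min\{\rho D,\ \Delta^2\log^5 2\Delta\}\big). \tag{3}$$

For (3) to exceed $O(n\log n)$, the cover must contain more than $\sqrt n$ almost equal weights and, at the same time, the lifting coefficients must reach about $\sqrt n/\log^2n$. We do not improve the quadratic worst case; see Remark 3.1.

Several of our tools are borrowed. Our tables are truncated forms of Zemel's dynamic program. Treating equal values by concave convolution comes from [3,14]. The exchange arguments behind the bound in $\Delta$ follow the proximity results for knapsack optimization [8,9,17], and especially Bringmann [6] and Jin [13]. Those algorithms solve one problem on a known set of items. Here up to $n$ interdependent lifting problems must be decided, and the relevant set of items is itself the output. The new ingredients are a bound on conflicts in terms of $\rho$, and a lifting order, built during the computation, for which proximity holds on the final output.

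Section 2 describes the basic procedure for raising coefficients. Section 3 derives the facets and the complexity bounds, and Section 4 concludes.

## 2. Tightening the inequalities by classes

We first determine what a clique guarantees.

**Proposition 2.1.** *For every clique $C$, the set $J\cap C$ is independent. The inequality $\mathrm{LCI}(J\cap C)$ is a facet if and only if, for each $j\in J-C$, some $i\in J\cap C$ satisfies $a_i+a_j\le\mu(p_i+p_j)-\lambda$.*

**Proof.** By the definition of $J$, a conflict $M$ has at least two members. Since $a(M)\le\mu(s)-\lambda=a_0$, at most one of them is in $C$. Hence $J\cap C$ is independent, and every conflict in $(J\cap C)\cup\{j\}$ is a pair $\{i,j\}$. Now apply Proposition 1.1. □

We shall extend an independent set to a maximal one by treating many indices at a time. The following known result [1,3,14] makes this efficient.

**Lemma 2.1.** *Let $u(0),\dots,u(\alpha)$ be concave, and let $w(0),\dots,w(\gamma)\in\mathbb R\cup\{-\infty\}$. All the numbers $\max_i\{u(i)+w(k-i)\}$, $0\le k\le\alpha+\gamma$, can be computed in $O(\alpha+\gamma+1)$ time.*

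Reversing $w$ gives the same bound for $\max_i\{u(i)+w(k+i)\}$ and $\max_i\{u(k+i)+w(i)\}$.

A *class* is a set $Q\subseteq J$ whose members have a common value $q$, listed by nondecreasing weight. Let $w_Q(i)$ be the total weight of its $i$ lightest members. A *table of length $R$* is an array $G(0),\dots,G(R)$. It is *attained in* $A\subseteq J$ if each entry $G(t)$ equals $v(M,t)$ for some $M\subseteq A$. For $q\le R$ we use two operations.

**TRIM$(Q,G)$.** Set $i=1$. While $i\le|Q|$ and $iq\le R$, do the following: if $w_Q(i)\le G(iq)$, delete the first (lightest) member of $Q$; otherwise increase $i$ by one.

With prefix sums of the original list, this costs $O(R/q)$ plus $O(1)$ per deletion. Deletions never decrease $w_Q(i)$, so on termination

$$G(p(Y))<a(Y)\qquad\text{for all }\emptyset\ne Y\subseteq Q\text{ with }p(Y)\le R. \tag{4}$$

**ADD$(Q,G)$.** Return the table

$$G'(t)=\max\{G(t+iq)-w_Q(i): 0\le i\le|Q|,\ t+iq\le R\}.$$

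Since $-w_Q$ is concave, applying Lemma 2.1 to each residue modulo $q$ gives $G'$ in $O(R)$ time. If $G$ is attained in a set $A$ disjoint from $Q$, then $G'$ is attained in $A\cup Q$. Moreover,

$$G'(t)\ge G(t+p(Y))-a(Y)\qquad\text{for all }Y\subseteq Q\text{ with }t+p(Y)\le R. \tag{5}$$

A *sweep* starts from a set $A$, lengths $R_1\ge\dots\ge R_{d+1}$, a table $G_1$ of length $R_1$ attained in $A$, and $d$ waiting classes. These classes are disjoint from $A$ and have distinct values, all at most $R_{d+1}$. For $k=1,\dots,d$, the sweep performs three actions:

1. It trims some of the waiting classes with $G_k$.
2. It selects one of the classes just trimmed. This class is named $V_k$ and is not changed again.
3. It obtains $G_{k+1}$ by truncating $\mathrm{ADD}(V_k,G_k)$ to length $R_{k+1}$.

Put $V=V_1\cup\dots\cup V_d$. For $Y\subseteq V$, write $Y_{\ge k}=Y\cap(V_k\cup\dots\cup V_d)$.

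**Proposition 2.2.** *Every sweep has the following properties.*

(a) *If $j$ is deleted, then $A\cup V\cup\{j\}$ is dependent.*

(b) *If $Y\subseteq V$ and $t\ge0$ satisfy $t+p(Y_{\ge k})\le R_k$ for all $k\le d+1$, then $G_{d+1}(t)\ge G_1(t+p(Y))-a(Y)$.*

(c) *If $\emptyset\ne Y\subseteq V$ and $p(Y_{\ge k})\le R_k$ for all $k$, then $G_1(p(Y))<a(Y)$.*

**Proof.** (a) Let $j'$ be the last index deleted from the class of $j$, say at step $k$. Just before that deletion, the class consisted of $j'$ and its final members. Hence some subset $Y\ni j'$ of the class satisfies $Y-\{j'\}\subseteq V$ and $a(Y)\le G_k(p(Y))$. The last entry equals $v(M,p(Y))$ for some $M\subseteq A\cup V_1\cup\dots\cup V_{k-1}$, so $M\cup Y$ is a conflict. It remains one when $j'$ is replaced by $j$, because $p_j=p_{j'}$ and $a_j\le a_{j'}$.

(b) By (5), the numbers $e_k=G_k(t+p(Y_{\ge k}))-a(Y_{\ge k})$ are nondecreasing in $k$. Compare $e_1$ with $e_{d+1}$.

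(c) Take $t=0$ and the last $k$ with $Y_{\ge k}\ne\emptyset$. Then $Y_{\ge k}\subseteq V_k$, so (4) gives $e_1\le e_k<0$. □

Thus every deletion is justified, however short the tables are. It remains to choose short tables for which the output is also independent.

## 3. Obtaining and recognizing facets

For integers $t,t'\ge0$, let

$$L(t,t')=\mu(t)+\mu(t')-\mu(t+t')=\sum_{i=1}^{t}(\sigma_i-\sigma_{i+t'}). \tag{6}$$

This function is nondecreasing in each argument, and $\rho$ is the largest $t$ with $L(t,t)<\lambda$. For $t=\lfloor s/2\rfloor+1$, the last term of $L(t,t)$ is $\sigma_t\ge\lambda$. Hence $2\rho\le s$, and $\rho$ can be computed in $O(n)$ time. Call $j\in J$ *small* if $p_j\le\rho$, and *large* otherwise.

**Proposition 3.1.** *An inclusion-minimal conflict has at most one large member, and its small members have total value at most $3\rho$.*

**Proof.** Let $M_1,M_2$ be nonempty sets that partition the conflict $M$. Then

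$$0\le v(M)=v(M_1)+v(M_2)+\lambda-L(p(M_1),p(M_2)).$$

By minimality, $v(M_1)$ and $v(M_2)$ are negative. Therefore $L(p(M_1),p(M_2))<\lambda$, and one of the two parts has value at most $\rho$.

If $j\in M$ is large, it follows that $p(M-\{j\})\le\rho$. Suppose instead that all members are small and $p(M)>3\rho$. An inclusion-minimal $M_1\subseteq M$ with $p(M_1)>\rho$ has $p(M_1)\le2\rho$. Then $p(M-M_1)>\rho$, a contradiction. □

In particular, if all indices of $J$ are large, then $\mathrm{LCI}(J)$ is a facet. The general case is handled as follows.

**Procedure A.** The input is an independent set $K$.

*Step 1.* For $0\le x\le3\rho$, compute the least weight $W(x)$ of a set of small members of $K$ with total value $x$. Put $W(x)=\infty$ if there is no such set.

*Step 2.* Let $A$ consist of $K$ and all large $j\in J-K$ such that

$$a_j>\max_x\{\mu(p_j+x)-W(x)\}-\lambda. \tag{7}$$

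*Step 3.* For $0\le t\le3\rho$, let $G_0(t)$ be the maximum of $v(M,t)$ over $M=\emptyset$ and the sets $M=\{j\}$ with $j\in A$ large. Starting from $G_0$, apply ADD to each class of small members of $K$, and call the result $G_1$.

*Step 4.* Group the small members of $J-K$ by value and sweep these classes, with all lengths equal to $3\rho$. At each step, trim only the class to be selected. Return $U=A\cup V$.

**Theorem 3.1.** *For every minimal cover $S$ and every independent set $K$, Procedure A returns a maximal independent set $U\supseteq K$ in $O(n+\rho D)$ time. Whether a given subset of $J$ is maximal independent can be decided within the same bound.*

**Proof.** A minimal conflict in $A$ would contain a large index $j\notin K$. By Proposition 3.1, its other members would be small members of $K$ with total value at most $3\rho$. This contradicts (7), so $A$ is independent.

Suppose that $U$ contains a minimal conflict $M$. Then $Y=M\cap V$ is nonempty. By Proposition 3.1, the definition of $G_0$ and repeated use of (5),

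$$G_1(p(Y))\ge v(M-Y,p(Y))=v(M)+a(Y)\ge a(Y).$$

Since $p(Y)\le3\rho$, this contradicts Proposition 2.2(c). Hence $U$ is independent.

A large index that fails (7) forms a conflict with members of $K$. A small index outside $U$ is covered by Proposition 2.2(a). Hence $U$ is maximal.

Step 1 costs $O(\rho)$ per class, by Lemma 2.1 applied to each residue as in ADD. One application of the lemma gives the right-hand side of (7) for all $p_j\le s$. Another gives $G_0$, after keeping only the lightest large index of $A$ of each value. The remaining ADD and TRIM operations cost $O(\rho)$ per class and $O(1)$ per deletion. The total is $O(n+\rho D)$.

The argument also applies with any subset of $J$ in place of $J$. To test a set $U$, first run the procedure on $U$ with $K=\emptyset$. It returns $U$ exactly when $U$ is independent. In that case run it on $J$ with $K=U$. It returns $U$ exactly when $U$ is maximal. □

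When the weights of the cover are nearly equal, $\rho$ can be as large as $s/2$. For this case we use a result of Bringmann [6, Lemma 7], which rests on [7].

**Lemma 3.1.** *Let $\mathcal X,\mathcal Y$ be nonempty multisets of integers in $\{1,\dots,\Delta\}$, and let $m$ be the largest multiplicity in $\mathcal X$. Suppose that*

$$|\mathcal X|\ge1500\big(m\Delta\log^3(2|\mathcal X|)\big)^{1/2},\qquad \sum_{y\in\mathcal Y}y\ge340000\,\frac{m\Delta^2\log(2|\mathcal X|)}{|\mathcal X|}.$$

*Then $\mathcal X$ and $\mathcal Y$ have nonempty submultisets with equal sums.*

Let $\Lambda$ be the least power of two with $\Lambda\ge1500^2\Delta\log^3(4\Lambda)$ and $\Lambda\ge1$. Then $\Lambda=O(\Delta\log^3 2\Delta)$.

**Corollary 3.1.** *Suppose that $Z\subseteq J$ has at least $m$ members of each of $\ell$ different values, where $\ell^2m\ge\Lambda$. If $Z'\subseteq J$ and $p(Z')\ge\Delta\Lambda/\ell$, then $Z$ and $Z'$ have nonempty subsets of equal total value.*

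**Proof.** Form $\mathcal X$ from exactly $\lceil\Lambda/\ell^2\rceil$ copies of each of the $\ell$ values, and form $\mathcal Y$ from the values in $Z'$. Then $|\mathcal X|\le\Lambda/\ell+\ell\le2\Lambda$. Both hypotheses of Lemma 3.1 follow from the choice of $\Lambda$. □

From now on, put

$$\theta_j=\frac{a_j}{p_j},\qquad m_k=2\left\lceil\frac{16\Lambda}{k^2}\right\rceil-1,\qquad R_k=\left\lfloor\frac{105\Delta\Lambda}{k}\right\rfloor+\Delta.$$

Each set to be processed is split into $\Delta$ classes, one per value. Some classes may be empty.

**Procedure B.** The input is a set $K\subseteq J$ with $|K|\le1$.

*Step 1.* Sort $J-K$ by nondecreasing $\theta_j$ and set $B=\emptyset$. Scan the list for as long as the current index satisfies $\theta_j\le\sigma_{p(B)+2\Delta}$. Add a scanned index $j$ to $B$ if neither $B\cup\{j\}$ nor $B\cup K\cup\{j\}$ is a conflict, and discard it otherwise. Let $J'$ be the rest of the list, beginning with the index, if any, that stopped the scan.

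*Step 2.* Give the members of $J'$ the *ranks* $1,2,\dots$ in sorted order. Give the members of $B$ the ranks $1,2,\dots$ in reverse order. For a class $Q$, let $\tau_k(Q)$ be its $m_k$th smallest rank, or $\infty$ if $|Q|<m_k$. List the classes of $B$ as $B_1,\dots,B_\Delta$, where $B_k$ minimizes $\tau_k$ among the classes not yet listed.

*Step 3.* Put $W_{\Delta+1}(0)=0$, and regard all undefined entries as $-\infty$. For $k=\Delta,\dots,1$, with $q$ the value of $B_k$, compute for $0\le x\le R_k$

$$W_k(x)=\max_{0\le i\le|B_k|}\{W_{k+1}(x-iq)+\text{weight of the }i\text{ heaviest members of }B_k\}.$$

Then compute, for $0\le t\le R_1$,

$$G_1(t)=\max_{K'\subseteq K,\ 0\le x\le p(B)}\{\mu(p(B\cup K')-x+t)-a(B\cup K')+W_1(x)\}-\lambda.$$

*Step 4.* Sweep the classes of $J'$, with $A=B\cup K$ and lengths $R_k$. At step $k$, trim all waiting classes and select one that minimizes $\tau_k$. Return $U=B\cup K\cup V$.

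Each finite $W_1(x)$ is the weight of a subset of $B$ of value $x$, so $G_1$ is attained in $B\cup K$. Later deletions cannot decrease $\tau_i$ for any class. Hence the final classes satisfy

$$\tau_i(V_i)\le\tau_i(V_k),\qquad \tau_i(B_i)\le\tau_i(B_k)\qquad(i<k). \tag{8}$$

Step 1 also ensures that

$$\theta_i\le\sigma_{p(B)+\Delta},\qquad \theta_j>\sigma_{p(B)+2\Delta},\qquad \theta_i\le\theta_j\qquad(i\in B,\ j\in J'). \tag{9}$$

For the first inequality, note that the last index $l$ added to $B$ had $\theta_l\le\sigma_{p(B)-p_l+2\Delta}$. For $X\subseteq B$, write $X_{\ge k}=X\cap(B_k\cup\dots\cup B_\Delta)$.

The next result shows that the tables are long enough. It does not assume that the output is independent.

**Proposition 3.2.** *Let $F\subseteq J-(B\cup V)$ with $|F|\le1$. The maximum of $v$ over the subsets of $B\cup V\cup F$ is attained at a set*

$$M=(B-X)\cup Y\cup F',\qquad X\subseteq B,\quad Y\subseteq V,\quad F'\subseteq F,$$

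*such that $p(X_{\ge k})$ and $p(Y_{\ge k})$ are at most $105\Delta\Lambda/k$ for every $k$.*

**Proof.** Among the maximizers, choose one that minimizes

$$\Phi=\sum_{j\in X\cup Y}p_j\cdot\mathrm{rank}(j).$$

It has three properties.

(i) *$|p(X)-p(Y)|\le3\Delta$.* If $p(Y)>p(X)+3\Delta$, then $p(M)>p(B)+3\Delta$. Removing any $j\in Y$ from $M$ then increases $v$ by at least $a_j-p_j\sigma_{p(B)+2\Delta}$, which is positive by (9). If $p(X)>p(Y)+3\Delta$, then $p(M)<p(B)$. Adding any $i\in X$ to $M$ then changes $v$ by at least $p_i\sigma_{p(B)+\Delta}-a_i\ge0$ and lowers $\Phi$. Both cases contradict the choice of $M$.

(ii) *No nonempty $X'\subseteq X$ and $Y'\subseteq Y$ have $p(X')=p(Y')$.* Otherwise $a(X')\le a(Y')$ by (9), and $(M-Y')\cup X'$ is a maximizer with smaller $\Phi$.

(iii) *No nonempty $Y'\subseteq Y$ and $Z\subseteq V-Y$ have $p(Z)=p(Y')$ with all ranks in $Z$ below all ranks in $Y'$. The same holds for $X'\subseteq X$ and $Z\subseteq B-X$.* In the first case $a(Z)\le a(Y')$, and we pass to $(M-Y')\cup Z$. In the second case $a(Z)\ge a(X')$, and we pass to $(M-Z)\cup X'$. Either set is a maximizer with smaller $\Phi$.

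Properties (i)–(iii) and (8) are symmetric in $(X,B)$ and $(Y,V)$, so it suffices to bound $p(Y_{\ge k})$. Fix $k\le\Delta$ and put $\ell=\max\{1,\lfloor k/4\rfloor\}$. Since $k\le7\ell$, it is enough to prove

$$p(Y_{\ge k})\le15\Delta\Lambda/\ell. \tag{10}$$

If $p(X)<\Delta\Lambda/\ell$, then (i) and $\ell\le\Lambda$ give $p(Y)\le4\Delta\Lambda/\ell$. So assume $p(X)\ge\Delta\Lambda/\ell$. We count the members of $Y$ by multiplicity, as in [13]. Let $\nu_m$ be the number of values that occur at least $m$ times in $Y$. By (ii) and Corollary 3.1,

$$\nu_m<\max\{\ell,\sqrt{\Lambda/m}\}\qquad(m\ge1). \tag{11}$$

(1) *Case $k\le3$.* Here $\ell=1$, so $\nu_m=0$ for $m\ge\Lambda$. Hence $|Y|\le\sum_{m\le\Lambda}\sqrt{\Lambda/m}\le2\Lambda$, and (10) follows.

(2) *Case $k\ge4$.* Consider the $2\ell$ classes $V_i$ with $2\ell\le i<4\ell$, all of which precede $V_k$. Let $\tau$ be the largest of the numbers $\tau_i(V_i)$, attained at $i=i_0$. Split $Y_{\ge k}$ into the set $Y^-$ of members with rank below $\tau$ and the set $Y^+$ of members with rank above $\tau$. No member has rank $\tau$, since a finite $\tau$ is a rank in $V_{i_0}$.

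By (8), each class contributes at most $m_{i_0}-1\le g$ members to $Y^-$, where $g=8\Lambda/\ell^2$. By (11),

$$|Y^-|\le\sum_{1\le m\le g}\nu_m\le g\ell+2\sqrt{\Lambda g}\le14\Lambda/\ell.$$

Thus $p(Y^-)\le14\Delta\Lambda/\ell$.

If $Y^+$ is empty, we are done. Otherwise $\tau$ is finite. Put $m=\lceil\Lambda/\ell^2\rceil$. Each of the $2\ell$ classes has at least $m_i\ge2m-1$ members of rank at most $\tau$. By (11), fewer than $\ell$ classes have $m$ or more members in $Y$. Hence at least $\ell$ classes each have $m$ members of rank at most $\tau$ outside $Y$. Corollary 3.1 and (iii) now give $p(Y^+)<\Delta\Lambda/\ell$, which proves (10). □

**Theorem 3.2.** *For every minimal cover $S$ and every $K\subseteq J$ with $|K|\le1$, Procedure B returns a maximal independent set $U\supseteq K$ in $O(n\log n+\Delta^2\log^5 2\Delta)$ time. Whether a given subset of $J$ is maximal independent can be decided within the same bound.*

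**Proof.** Consider the moment at which Step 1 scans $j$. Let $M\subseteq B\cup K\cup\{j\}$ and $i\in(B\cup\{j\})-M$. Since $p(M)+p_i\le p(B)+2\Delta$,

$$v(M\cup\{i\})-v(M)\ge p_i(\sigma_{p(B)+2\Delta}-\theta_i)\ge0.$$

So one of the two tested sets maximizes $v$ over the subsets of $B\cup K\cup\{j\}$. Consequently $B\cup K$ stays independent, and every discarded index forms a conflict with some of its members.

Now take $M$ from Proposition 3.2 with $F=K$. Downward induction on $k$ gives $W_k(p(X_{\ge k}))\ge a(X_{\ge k})$, and therefore

$$G_1(t)\ge v((B-X)\cup K',t)\qquad(K'\subseteq K,\ 0\le t\le R_1). \tag{12}$$

If $Y=\emptyset$, then $v(M)<0$ because $B\cup K$ is independent. Otherwise (12) and Proposition 2.2(c) give $v(M)\le G_1(p(Y))-a(Y)<0$. Hence $U$ is independent. It is maximal by the first paragraph and Proposition 2.2(a).

Steps 1 and 2 cost $O(n\log n+\Delta^2)$. By Lemma 2.1, Step 3 costs $O(n+\sum_kR_k)$. Apart from deletions, step $k$ of the sweep costs

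$$O\Big(R_k+\sum_{q\le\Delta}R_k/q\Big)=O(R_k\log2\Delta).$$

There are at most $n$ deletions, and $\sum_kR_k=O(\Delta\Lambda\log2\Delta)$. This proves the time bound.

To test a set $U$, run the procedure on $U$ in place of $J$, with $K=\emptyset$ and the original $\Delta$. The proofs use $\Delta$ only as an upper bound on the values, so the output is $U$ exactly when $U$ is independent. In that case we claim that, for $j\in J-U$,

$$U\cup\{j\}\text{ is dependent}\iff G_{\Delta+1}(p_j)\ge a_j.$$

The inequality implies dependence because the table is attained in $U$. Conversely, suppose that $U\cup\{j\}$ is dependent, and apply Proposition 3.2 with $F=\{j\}$. The resulting set $M$ is a conflict, so it contains $j$. Inequality (12) holds for its set $X$, and $p_j+p(Y_{\ge k})\le R_k$ for all $k$. Proposition 2.2(b) then gives

$$G_{\Delta+1}(p_j)\ge v(B-X,p_j+p(Y))-a(Y)=v(M)+a_j\ge a_j.$$

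Thus maximality is decided by $O(n)$ further comparisons. □

Combining the two procedures gives the main result.

**Theorem 3.3.** *Let $S$ be any minimal cover of (1) with $J\ne\emptyset$. Each of the following tasks can be performed deterministically in $O(n\log n+\min\{\rho D,\ \Delta^2\log^5 2\Delta\})$ time.*

(a) *Given a clique $C$, possibly empty, compute a sequentially lifted facet of $P$ that dominates $\mathrm{LCI}(J\cap C)$. It equals that inequality whenever the latter is a facet.*

(b) *Given an inequality (2) with integer coefficients, decide whether it is a facet of $P$.*

**Proof.** By Propositions 1.1 and 2.1, task (a) amounts to extending $J\cap C$ to a maximal independent set. Task (b) amounts to checking that the inequality is $\mathrm{LCI}(U)$ for some $U\subseteq J$, and that $U$ is maximal independent.

If $\rho D\le\Delta^2\log^52\Delta$, use Theorem 3.1. Otherwise $\rho>\Delta$, because $D\le\Delta$. Then $s\ge2\Delta+2$ and $L(\Delta,\Delta)<\lambda$. For $i,j\in J$ it follows that

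$$a_i+a_j<2\mu(\Delta)<\mu(2\Delta)+\lambda\le\mu(s)-\lambda=a_0.$$

Hence $|J\cap C|\le1$, and Theorem 3.2 applies. □

**Corollary 3.2.** *Both tasks take $O(n\log n)$ time under any one of the following conditions.*

(a) *$\Delta=O(\sqrt n/\log^2n)$. This holds for every minimal cover if $a_1/a_n=O(\sqrt n/\log^2n)$.*

(b) *The indices outside $S$ have $O(\log n)$ different weights.*

(c) *For some positive integer $t=O(\sqrt{n\log n})$, no interval $[x,(1+1/t)x]$ contains the weights of more than $t$ members of $S$.*

**Proof.** Part (a) follows from (3) and $\pi_j\sigma_s\le a_j$. Part (b) follows from $\rho\le n/2$ and $D=O(\log n)$.

For (c), suppose that $\rho\ge t$. Then $2t\le s$, and (6) gives an index $i\le t$ with

$$\sigma_i-\sigma_{i+t}<\lambda/t\le\sigma_{i+t}/t.$$

So the $t+1$ weights $\sigma_i,\dots,\sigma_{i+t}$ lie in $[\sigma_{i+t},(1+1/t)\sigma_{i+t}]$, a contradiction. Hence $\rho D<t^2$. □

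The last argument also gives a smoothed bound in the sense of [19]. The right-hand side and the cover may be chosen after the weights are drawn.

**Corollary 3.3.** *Let $\phi\ge1$. Suppose that the weights are drawn independently, before sorting, and that*

$$\Pr\{x\le a_j\le(1+1/t)x\}\le\phi/t\qquad(j\in N,\ x>0,\ t=1,\dots,n).$$

*With probability at least $1-n4^{-\sqrt n}$, both tasks take $O(n\log n+\phi n)$ time simultaneously for every $a_0\ge\max_ja_j$ and every minimal cover.*

**Proof.** Let $t=\lceil\sqrt{2e\phi n}\,\rceil$. It suffices to show that $\rho<t$ for every cover, which is automatic if $t>n$. Otherwise, by the preceding proof, $\rho\ge t$ for some cover requires an index $i$ and $t$ other indices with weights in $[a_i,(1+1/t)a_i]$. Conditioning on $a_i$ and taking a union bound, the probability of this event is at most

$$n\binom nt\Big(\frac\phi t\Big)^t\le n\Big(\frac{e\phi n}{t^2}\Big)^t\le n2^{-t}\le n4^{-\sqrt n}.\qquad\square$$

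Uniform weights in $\{1,\dots,R\}$ with $R\ge n$ satisfy the hypothesis with $\phi=2$. For a perturbation model, let $0<\varepsilon\le1$ and take arbitrary integers $w_j\ge n/\varepsilon$. If $a_j$ is a uniform integer in $[w_j,(1+\varepsilon)w_j]$, the hypothesis holds with $\phi=3/\varepsilon$. The time is then $O(n\log n+n/\varepsilon)$ with high probability.

**Remark 3.1.** An unconditional $O(n\log n)$ bound, even for strong minimal covers, would have a strong consequence. Consider $r$ items with positive integer sizes $q_j\le b$ and integer profits $0<d_j<\lambda$. We ask whether some set of total size at most $b$ has profit at least $\lambda$.

Let $S$ consist of $s=2b+1$ indices of weight $\sigma=\lambda+\sum_jd_j$, and put $a_0=s\sigma-\lambda$. For each item, add an index of weight $2q_j\sigma-d_j$. Then $S$ is a strong minimal cover, $J=N-S$ and $p_j=2q_j$. Moreover, $v(M)=d(M)-\lambda$ if $q(M)\le b$, and $v(M)<0$ otherwise. Hence any integer facet (2) equals $\mathrm{LCI}(J)$ exactly when the answer is no.

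The 0–1 knapsack problem would thus be decided in $O((r+b)\log(r+b))$ time. Even a truly subquadratic bound was obtained only recently [2], and we know of no near-linear one.

**Example 3.1.** Take the constraint

$$8x_1+5x_2+5x_3+3x_4+3x_5+3x_6+3x_7+3x_8\le12$$

and the strong minimal cover $S=\{4,\dots,8\}$. Here $\lambda=3$, $J=\{1,2,3\}$, $(p_1,p_2,p_3)=(3,2,2)$ and $\rho=2$. For the maximal clique $C=\{1,2\}$, the rule of [10] gives

$$3x_1+2x_2+x_3+x_4+\dots+x_8\le4.$$

Procedure A with $K=\{1,2\}$ computes $G_0(2)=4$ and $G_0(4)=9$. Hence $G_1(2)=\max\{4,9-5\}<a_3$. Index 3 survives, and we obtain the facet

$$3x_1+2x_2+2x_3+x_4+\dots+x_8\le4.$$

So the first inequality is not a facet. The gap in [10] is in the last step of the proof of its Theorem 3.2. Equality (25) there is asserted for every singleton $\{j\}\subseteq J$, but it fails for $j\in J-C$.

**Example 3.2.** Take

$$5x_1+5x_2+5x_3+3(x_4+\dots+x_9)\le15$$

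and the strong minimal cover $S=\{4,\dots,9\}$. Here $\lambda=3$, $\rho=3$, $J=\{1,2,3\}$ and $p_j=2$ on $J$. The maximal cliques are singletons, so the rule of [10] raises only one coefficient.

With $K=\emptyset$, Procedure A compares the weights $5,10,15$ with $G_1(2)=3$, $G_1(4)=9$ and $G_1(6)=15$, and deletes one index. Up to a permutation of $x_1,x_2,x_3$, it returns

$$2x_1+2x_2+x_3+x_4+\dots+x_9\le5.$$

The only conflict is $J$ itself. Thus there are exactly three integer facets (2), and the clique rule finds none of them.

## 4. Conclusions

A clique always yields a valid lifting of a minimal cover, and Proposition 2.1 determines when this lifting is a facet. For every minimal cover, it can be strengthened to a facet in time (3), and the integer lifted facets can be recognized in the same time. The $O(ns)$ bound is thereby replaced by $O(n\log n)$ when the lifting coefficients are moderate, when there are few different weights, or when the weights of the cover are not clustered.

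Procedure A uses tables of length only $3\rho$. Procedure B inherits the large constants of Lemma 3.1, so its interest is asymptotic. When $\rho$ and $D$ are both of order $n$, our bound is still quadratic, and by Remark 3.1 a near-linear bound for all covers would give a near-linear algorithm for the knapsack problem itself.
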